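# Initializing Dual Principal Component Pursuit: A Fourth-Root Guarantee and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of recovering a subspace of codimension $c$ in $\mathbb R^D$ from noise-free inliers and outliers in general position. Tsakiris and Vidal showed that $\ell_1$ minimization on the sphere yields a normal to the subspace under a uniformity condition, which essentially asks that a certain margin $\rho$ be less than $1/2$. We ask how small $\rho$ must be for a normal to be found efficiently. Their algorithm can fail when $\rho$ is of order $(c/D)^{1/2}$. We show that restarting it from the data points and singular vectors succeeds in polynomial time when $\rho$ is at most a small constant times $(c/D)^{1/4}/\sqrt{\log(2+\gamma)}$, where $\gamma$ is the outlier-to-inlier ratio. Assuming the planted sparse vector conjecture, the exponent $1/4$ is optimal among polynomial-time algorithms, for $c$ dividing $D$ and $c\le D^{1-\Omega(1)}$.

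## 1. Introduction

Principal component analysis is sensitive to outliers, and most convex remedies require the inliers to span a subspace of small relative dimension. Dual Principal Component Pursuit (DPCP), introduced by Tsakiris and Vidal [16], avoids this restriction by searching for a normal to the subspace. They proved two results under one deterministic uniformity condition. First, every global minimizer of a non-convex $\ell_1$ problem is a normal. Second, a recursion of linear programs reaches a normal, *provided that it starts far enough from the subspace*.

This paper is about that proviso. Their algorithm starts from the last singular vector of the data, a choice supported in [16] by experiments. One would like to prove that uniformity alone makes this start, or some other efficiently computable start, good enough.

We measure uniformity by a number $\rho$ taken from their condition, with smaller values meaning more uniform data. For noise-free data in general position, with codimension $c$ and $\gamma$ outliers per inlier, we prove the following.

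* **Lower bound.** Under the planted sparse vector conjecture, no polynomial-time algorithm handles $\rho\le(c/D)^{1/4-\eta}$, for any fixed $\eta\in(0,1/4)$. This holds for $c$ dividing $D$ with $c\le D^{1-\Omega(1)}$, and in particular for hyperplanes (Theorem 1 and Corollary 1).
* **The original algorithm.** The recursion succeeds whenever the sine of the initial angle exceeds $\rho$. However, the prescribed start can fail when $\rho$ is of order $(c/D)^{1/2}$ (Theorems 2 and 3).
* **A matching algorithm.** A deterministic list of polynomially many starts succeeds for $\rho\lesssim(c/D)^{1/4}/\sqrt{\log(2+\gamma)}$. A longer list handles every $\rho<1/2$, with a running time exponent of $O(1+\rho^4D\log^2(2+\gamma))$ (Theorem 4).

Only the hardness conclusions use the conjecture. The four theorems are unconditional.

## 2. Problem Formulation

We recall the data model in Section 2.1, pose the question in Section 2.2, and describe the optimization problems in Section 2.3.

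### 2.1. Data Model

The data matrix $\tilde{\mathcal X}$ has $L=N+M$ unit columns in $\mathbb R^D$, in unknown order. The $N$ inliers $\mathcal X$ span a subspace $\mathcal V$ of dimension $d<D$, and the other $M$ columns $\mathcal O$ are outliers. We assume $N>d$ and $M\ge1$, and put $c=D-d$ and $\gamma=M/N$. Throughout, the data are in *general position*: any set of at most $D$ points containing at most $d$ inliers is linearly independent.

We write $|\cdot|$ for the Euclidean norm and $P$ for the projection onto $\mathcal V^\perp$. A *normal* is a nonzero element of $\mathcal V^\perp$. The angle $\phi$ between a unit vector $b$ and $\mathcal V$ satisfies $\sin\phi=|Pb|$.

Let $c_D$ be the mean of $|y_1|$ under the uniform measure $\mu$ on $\mathbb S^{D-1}$. It decreases with $D$, and $\sqrt{2/(\pi D)}\le c_D\le1/\sqrt D$. As in [16], define

$$\epsilon_{\mathcal O}=\sup_{|b|=1}\Big|c_Db-\frac1M\sum_j\operatorname{sign}(b^\top o_j)o_j\Big|,\qquad \epsilon_{\mathcal X}=\sup_{v\in\mathcal V,\,|v|=1}\Big|c_dv-\frac1N\sum_j\operatorname{sign}(v^\top x_j)x_j\Big|.$$

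We assume $\epsilon_{\mathcal X}<c_d$ and define the *margin*

$$\rho:=\frac{\gamma\,\epsilon_{\mathcal O}}{c_d-\epsilon_{\mathcal X}}.$$

We call condition (24) of [16] the *uniformity condition*. It requires $\rho<1/2$. The circumradii appearing in it sum to at most $D$, so it is implied by

$$\rho<1/2,\qquad M\epsilon_{\mathcal O}+D<N(c_d-\epsilon_{\mathcal X}).\tag{1}$$

### 2.2. Conceptual Formulation

A normal is easy to recognize, and one normal determines $\mathcal V$. Given $b\neq0$, consider the data points orthogonal to $b$. If $b$ is a normal, they include all the inliers and so are dependent. Conversely, suppose they are dependent. A minimal dependent subset has at most $D$ elements, so by general position it consists of exactly $d+1$ inliers. It therefore spans $\mathcal V$, and $b$ is a normal. We call this the *dependency test*.

**Problem 1** *How small must $\rho$ be for a normal to be computable in time polynomial in $L$ and $D$?*

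Since the data are noise-free, we work in exact real arithmetic. Singular value decompositions, linear programs and Gaussian sampling count as polynomial-time operations.

### 2.3. Computational Formulation

DPCP is the problem

$$\min_{|b|=1}\|\tilde{\mathcal X}^\top b\|_1.\tag{2}$$

It is attacked by the recursion

$$b_{k+1}=n_{k+1}/|n_{k+1}|,\qquad n_{k+1}\in\operatorname*{argmin}_{b^\top b_k=1}\|\tilde{\mathcal X}^\top b\|_1.\tag{3}$$

Let $\phi_k$ be the angle between $b_k$ and $\mathcal V$. Under the uniformity condition, [16] shows that all global solutions of (2) are normals, and that (3) reaches a normal if

$$\phi_0>\phi_0^*:=\cos^{-1}\Big((1-2\rho)\frac{c_d-\epsilon_{\mathcal X}}{c_d+\epsilon_{\mathcal X}}\Big).\tag{4}$$

**Problem 2** *Can a vector satisfying (4) be computed efficiently whenever the uniformity condition holds?*

## 3. Related Work

We discuss subspace recovery in Section 3.1 and the sparse vector problem behind our lower bound in Section 3.2.

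### 3.1. Guarantees for Robust Subspace Recovery

Recursion (3) goes back to Späth and Watson [14] and is studied further in [17]. The closest work is that of Zhu et al. [18], who sharpen the optimality conditions for (2) and analyze both (3) and a subgradient method. Our Theorem 2 adapts the test vector from their lemma on critical points. Their deterministic convergence results need a good start, and the spectral start is subject to the example in Theorem 3.

Spectral initialization [10] and global convergence [8] have also been established for related estimators, under different deterministic conditions.

Hardt and Moitra [6] derive hardness of subspace recovery from small-set expansion. Bhattiprolu [2] proves worst-case inapproximability of the $\ell_1/\ell_2$ distortion of a subspace. Neither result addresses data promised to satisfy the uniformity condition.

### 3.2. Connections with Planted Sparse Vectors

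In the planted sparse vector problem [4, 1, 12], one receives a basis of

$$\mathcal W=\operatorname{Span}(v,g_2,\dots,g_m)\subset\mathbb R^n,$$

where the $g_i$ are independent standard Gaussian vectors. The task is to find the sparse vector $v$ up to scale.

For Bernoulli–Gaussian $v$ of density $\delta$, Mao and Wein [9] give an efficient estimator when $m\delta\ll\sqrt n$ and $m\ll n$. When $m\delta\gg\sqrt n$, they prove that low-degree tests fail and conjecture that no polynomial-time estimator succeeds. We use the following case of their conjecture, read in the model of Section 2.2.

**Hypothesis 1** *Fix $\eta\in(0,1/4)$ and let $n=\lceil m^{1+\eta}\rceil$. Let the entries of $v$ be independent, each standard Gaussian with probability $m^{-1/2+\eta}$ and zero otherwise. Then no randomized polynomial-time algorithm recovers $v$ up to scale from an arbitrary basis of $\mathcal W$ with probability $1-o(1)$.*

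This is unproved, and low-degree evidence can mislead in other subspace models [7].

Normalizing an $\ell_1$ program by a data point is due to Spielman, Wang and Wright [15]; see also [4]. Barak, Kelner and Steurer [1] combine data points with other candidates when rounding relaxations of sparse vector problems. Subexponential algorithms for the random problem appear in [5]. In our setting the data are deterministic and almost all points may be outliers, so $\tilde{\mathcal X}^\top b$ need not be sparse for any $b$.

## 4. Theoretical Analysis

We first collect the consequences of uniformity that we need (Section 4.1). We then prove the lower bound for (2) in Section 4.2 and examine (3) in Section 4.3.

### 4.1. Consequences of a Small Integration Error

Put

$$\Delta=M\epsilon_{\mathcal O},\qquad h(b)=\|\mathcal O^\top b\|_1-Mc_D|b|,\qquad \kappa=N\max\{c_d-\epsilon_{\mathcal X},\,c_d/11\}.$$

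**Lemma 1** *(a) The function $h$ is $\Delta$-Lipschitz. Every subgradient $\zeta$ of $\|\mathcal O^\top\cdot\|_1$ at a unit vector $b$ satisfies $|\zeta-Mc_Db|\le\Delta$. Moreover, $\Delta\ge1$.*

*(b) Every $v\in\mathcal V$ satisfies $\kappa|v|\le\|\mathcal X^\top v\|_1\le2Nc_d|v|$.*

*Proof.* (a) By definition, $|\nabla h|\le\Delta$ almost everywhere, which gives the Lipschitz bound. Taking directional derivatives gives $\zeta^\top z\le Mc_Db^\top z+\Delta|z|$ for all $z$. At a unit $b\perp o_1$ there are two subgradients differing by $2o_1$, so $\Delta\geq1$.

(b) Let $g(v)=\|\mathcal X^\top v\|_1/(Nc_d)$. As in (a), $g-|\cdot|$ is Lipschitz on $\mathcal V$ with constant $\epsilon_{\mathcal X}/c_d<1$. It remains to prove $a\ge1/11$, where $a=g(v)$ is the minimum of $g$ over unit vectors of $\mathcal V$. We may assume $a<1$.

The spherical mean of $g$ is $1$, so some unit $w$ has $g(w)\ge1$. Removing its component along $v$ and normalizing gives a unit $u\perp v$ with $g(u)\ge1-a$. One of the two vectors $v'=\frac12v\pm\frac38u$ then has $g(v')\ge\frac38(1-a)$. Since $|v'|=|v-v'|=\frac58$, the Lipschitz bound gives

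$$\Big(\tfrac38(1-a)-\tfrac58\Big)-(a-1)\le\tfrac58.$$

Hence $a\ge1/11$. ∎

The next lemma is the main tool for the algorithm. It says that uniform outliers, however numerous, can add much variance along a subspace only if one of them has a large component in it. Put

$$E=\mathcal O\mathcal O^\top-\frac MDI,\qquad\Delta'=\sqrt{\pi/2}\,\Delta.$$

**Lemma 2** *(a) $\|E\|_F\le\Delta'$.*

*(b) Let $Q$ be an orthogonal projection of rank $q$, and let $\tau>0$ satisfy $|Qo_j|\le\tau$ for all $j$. Then for every integer $K\ge1$,*

$$\operatorname{tr}(QE)\le4\pi K\tau\sqrt q\,\Delta'+2^{1-K}Mq/D.$$

*Proof.* Let $g$ be a standard Gaussian vector in $\mathbb R^D$.

(a) We have $\mathbb E[\operatorname{sign}(o^\top g)g]=\sqrt{2/\pi}\,o$ for unit $o$, and $c_D\mathbb E|g|=\sqrt{2/\pi}$. Hence $\mathbb E[\nabla h(g)g^\top]=\sqrt{2/\pi}\,E$. By Bessel's inequality, the squared Frobenius norm of the left side is at most $\mathbb E|\nabla h(g)|^2\le\Delta^2$.

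(b) Let $\nu=\sum_j\delta_{o_j}-M\mu$ and $p=p(o)=|Qo|^2$. Then $h(b)=\int|o^\top b|\,d\nu$ and $\operatorname{tr}(QE)=\int p\,d\nu$. For $w>0$, set

$$F_p(w)=\frac{\sqrt{1+wp}-1}{w},\qquad g_w=g+(\sqrt{1+w}-1)Qg.$$

The variable $o^\top g_w$ is Gaussian with variance $1+wp$. Lemma 1(a) therefore gives

$$\Big|\int F_p(w)\,d\nu\Big|=\frac{\sqrt{\pi/2}}{w}\,\big|\mathbb E[h(g_w)-h(g)]\big|\le\Delta'\sqrt{q/w}.\tag{5}$$

We extrapolate this bound to $F_p(0)=p/2$. For $1\le i\le K$, take the nodes and Lagrange weights

$$w_i=\Big(\frac{2i-1}{2K\tau}\Big)^2\le\tau^{-2},\qquad \ell_i=\prod_{j\le K,\ j\ne i}\frac{w_j}{w_j-w_i}.$$

In the infinite product below, the factors with $j>K$ lie in $(0,1)$. Its value follows by differentiating the product formula for $\cos(\pi x/2)$ at $x=2i-1$. Thus

$$|\ell_i|^{-1}\ge\prod_{j\ge1,\ j\ne i}\Big|1-\frac{(2i-1)^2}{(2j-1)^2}\Big|=\frac{\pi(2i-1)}4.$$

Since $\sum_i(2i-1)^{-2}\le\pi^2/8$, it follows that

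$$\sum_i|\ell_i|/\sqrt{w_i}\le\pi K\tau.\tag{6}$$

To control the extrapolation error, we use two identities, valid for $p,a>0$:

$$F_p(w)=\frac1\pi\int_0^\infty\frac{\sqrt u}{1+u}\,\frac{du}{w+(1+u)/p},\qquad \frac1a-\sum_i\frac{\ell_i}{w_i+a}=\frac1a\prod_i\frac{w_i}{w_i+a}.$$

The first follows from $\int_0^\infty\frac{\sqrt u\,du}{(u+x)(u+y)}=\frac{\pi}{\sqrt x+\sqrt y}$. The second is the interpolation remainder at $0$ for $w\mapsto1/(w+a)$.

Apply them with $a=(1+u)/p$. The error $R(p)=p/2-\sum_i\ell_iF_p(w_i)$ is then nonnegative for all $p\geq0$. When $p\le\tau^2$, each factor in the product is at most $1/2$, so $R(p)\le2^{-K}p/2$. Nonnegativity lets us discard the negative part of $\nu$:

$$\int R(p)\,d\nu\le2^{-K-1}\sum_jp(o_j)=2^{-K-1}\big(\operatorname{tr}(QE)+Mq/D\big).$$

Together with (5) and (6), this gives

$$(1-2^{-K})\operatorname{tr}(QE)\le2\pi K\tau\sqrt q\,\Delta'+2^{-K}Mq/D,$$

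and the claim follows. ∎

For the constructions we also need a standard sampling bound.

**Lemma 3** *If $\xi_1,\dots,\xi_T$ are i.i.d. in the unit ball of $\mathbb R^D$, then*

$$\mathbb E\sup_b\Big|\sum_j\operatorname{sign}(b^\top\xi_j)\xi_j-T\,\mathbb E[\operatorname{sign}(b^\top\xi_1)\xi_1]\Big|=O\big(D^{3/2}\sqrt{T\log(2T)}\big).$$

*Proof.* As $b$ varies, there are at most $(2T+1)^D$ sign patterns. Symmetrization and the sub-Gaussian maximal inequality bound the expected supremum of each coordinate by $O(\sqrt{TD\log(2T)})$. Sum over the coordinates. ∎

### 4.2. Hardness of the Non-Convex Problem

We convert a planted sparse vector instance into a dataset satisfying the uniformity condition, with prescribed codimension and outlier ratio.

**Theorem 1** *Let $m\to\infty$, with $m\log m\le n\le m^2$ and $1\le s\le n/\log^3m$. Let $c$ and $\gamma_0$ be positive integers bounded by a polynomial in $m$. There is a randomized polynomial-time map from a basis of $\mathcal W$ to a dataset in dimension $D=mc$ such that, for every $v\neq0$ with at most $s$ nonzero entries, the following hold with probability $1-o(1)$:*

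1. *The data are in general position, have codimension $c$, and satisfy the uniformity condition.*
2. *$\gamma=(1+o(1))\gamma_0$, $\ \epsilon_{\mathcal X}=o(c_d)$, and $\rho\le3\sqrt{s/n}\,\log m$.*
3. *From any normal, $v$ can be computed up to scale in polynomial time.*

*Proof.* **Construction.** Compute a basis matrix $Y\in\mathbb R^{n\times m}$ of $\mathcal W$ with $Y^\top Y=nI$, and let $y_i^\top$ be its rows. Write $v=Y\beta$. Identify $\mathbb R^D$ with the $m\times c$ matrices, and let

$$\mathcal V=\{B:\beta^\top B=0\}.$$

Every normal has the form $\beta a^\top$, which gives claim 3.

Put $k=\lceil\log^2m\rceil$, $T=\gamma_0D^{10}$ and $\Lambda=T/D^2$. Draw $T$ independent copies of

$$z=\frac1{\sqrt k}\sum_{l=1}^ky_{i_l}a_l^\top,$$

where the $i_l$ are uniform in $[n]$ and the $a_l$ are standard Gaussian in $\mathbb R^c$, all independent. Keep the point $z/|z|$ with probability $\min\{1,|z|/D^2\}$. Finally, add $\gamma_0$ independent uniform points of $\mathbb S^{D-1}$ for each kept point.

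Let $\mathcal I$ be the event that no $i_l$ lies in the support of $v$. Almost surely, $z\in\mathcal V$ exactly on $\mathcal I$. Also $\Pr(\mathcal I^c)\le\delta:=ks/n=o(1)$.

**The rows are spread out.** We claim that, with probability $1-o(1)$,

$$\frac1n\sum_{i\in I}|B^\top y_i|^2=o(1)\quad\text{uniformly over unit }B\in\mathcal V\text{ and }|I|\le n/\log m.\tag{7}$$

Let $G=[g_2,\dots,g_m]$ and let $\Pi$ project onto $v^\perp$. The columns of $YB$ lie in the range of $\Pi G$, and $\|YB\|_F^2=n$. So it suffices to show that $\sigma_{\min}(\Pi G)\ge\sqrt n/2$ and that all the row submatrices satisfy $\|(\Pi G)_I\|=o(\sqrt n)$.

For an $a\times b$ Gaussian matrix, each of the bounds $\sigma_{\max}\le\sqrt a+\sqrt b+t$ and $\sigma_{\min}\ge\sqrt a-\sqrt b-t$ fails with probability at most $e^{-t^2/2}$ [3]. This gives the first assertion. For the second, use $\|(\Pi G)_I\|\le\|G_I\|+|G^\top v|/|v|$ and take a union bound over the $e^{o(n)}$ sets $I$. From now on we fix $Y$ satisfying (7).

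**Expected gradients.** Given the indices, $\langle B,z\rangle$ is a centered Gaussian variable with variance $r_B^2=\frac1k\sum_l|B^\top y_{i_l}|^2$. We have $\mathbb Er_B^2=|B|^2$, so $z$ has identity covariance.

Fix a unit $B\in\mathcal V$. At most $n/\log m$ indices have $|B^\top y_i|^2>\log m$, and by (7) they contribute $o(1)$ to $\mathbb Er_B^2$. The remaining part of $r_B^2$ has variance at most $(\log m)/k$. Hence, uniformly in $B$,

$$\mathbb E(1-r_B)^2\le\mathbb E|1-r_B^2|=o(1).$$

For a unit $H\in\mathbb R^D$, let $\omega$ be the conditional covariance of $\langle H,z\rangle$ and $\langle B,z\rangle$. Then $|\omega|\le r_Hr_B$ and $\mathbb E\omega=\langle H,B\rangle$. With the convention $0/0=0$,

$$\mathbb E[\operatorname{sign}\langle B,z\rangle\,\langle H,z\rangle]=\sqrt{2/\pi}\;\mathbb E[\omega/r_B],\qquad \big|\mathbb E[\omega/r_B-\omega]\big|\le\mathbb E\big[r_H|1-r_B|\big]=o(1).$$

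By Cauchy–Schwarz, $\mathbb E[1_{\mathcal I^c}|\langle H,z\rangle|]\le\sqrt\delta$. Thus, uniformly over unit $B\in\mathcal V$ and over all $b$,

$$\mathbb E[1_{\mathcal I}\operatorname{sign}\langle B,z\rangle\, z]=\sqrt{2/\pi}\,B+o(1),\qquad\big|\mathbb E[1_{\mathcal I^c}\operatorname{sign}\langle b,z\rangle\, z]\big|\le\sqrt\delta.\tag{8}$$

**The margin.** Let $\xi=z/|z|$ if the point is kept, and $\xi=0$ otherwise. Then

$$\big|D^2\,\mathbb E[\xi\mid z]-z\big|=(|z|-D^2)_+\le|z|^2/D^2,$$

and the right side has mean $1/D$. Apply Lemma 3 to $1_{\mathcal I}\xi$, to $1_{\mathcal I^c}\xi$, and to the at most $\gamma_0T$ uniform points. With probability $1-o(1)$, all three deviations are at most $D^2\sqrt{\gamma_0T}=\Lambda/D$.

By (8), the inliers satisfy

$$\sum_j\operatorname{sign}\langle B,x_j\rangle\, x_j=\Lambda\sqrt{2/\pi}\,B+o(\Lambda)$$

uniformly over unit $B\in\mathcal V$. Taking the inner product with $B$ and averaging over $B$ gives $Nc_d=(\sqrt{2/\pi}+o(1))\Lambda$. Hence $\epsilon_{\mathcal X}=o(c_d)$ and $N>d$.

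Let $M_1$ be the number of kept outliers. Their corresponding sum has norm at most $\Lambda(\sqrt\delta+2/D)$, which is $(1+o(1))\Lambda\sqrt\delta$ because $\sqrt\delta\ge(\log m)/m$. Averaging in the same way gives the same bound for $M_1c_D$. It follows that $M_1=o(N)$ and $\gamma=(1+o(1))\gamma_0$.

A uniform point $o$ satisfies $\mathbb E[\operatorname{sign}(b^\top o)o]=c_Db$ for unit $b$, so these points add at most $\Lambda/D$ to $M\epsilon_{\mathcal O}$. Therefore

$$M\epsilon_{\mathcal O}\le(2+o(1))\Lambda\sqrt\delta,\qquad\rho\le(\sqrt{2\pi}+o(1))\sqrt\delta.$$

This proves claim 2. Since $D=o(\Lambda)$, it also proves (1).

**General position.** Almost surely, any $m-1$ rows of $[v\ G]$ are independent, as are any $m$ rows that include an index in the support of $v$. The same then holds for $Y$.

Let $I_j$ be the index set of the $j$-th sample. With probability at least

$$1-\sum_{t=1}^m\big(Tn(m/n)^k\big)^t=1-o(1),$$

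any $t\le m$ of the sets $I_j$ together contain at least $t$ indices.

Given the indices, the samples are independent nondegenerate Gaussian vectors in the spaces $U_j=\operatorname{Span}(y_i:i\in I_j)\otimes\mathbb R^c$. Rado's theorem [13] says that a family of subspaces has linearly independent representatives if every $t$ of them span dimension at least $t$. In that case, generic representatives are independent.

Consider $t\le D$ samples, of which at most $d$ lie in $\mathcal V$.

* If $t<m$, their rows have rank at least $t$.
* If $m\le t\le d$, their rows have rank at least $m-1$, so their spaces span dimension at least $(m-1)c=d$.
* If $t>d$, then $t\geq m$ and some sample uses an index in the support of $v$. Their rows have rank $m$, so their spaces span $\mathbb R^D$.

Rado's condition holds in each case. Discarding samples and adding uniform points preserves general position almost surely. ∎

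**Corollary 1** *Assume Hypothesis 1. Fix $\eta\in(0,1/4)$, and let $c(m)$ and $\gamma_0(m)$ be efficiently computable, polynomially bounded positive integers. Consider the datasets of codimension $c$ in dimension $D=mc$ that satisfy the uniformity condition and*

$$\rho\le(c/D)^{1/4-\eta},\qquad\gamma_0/2\le\gamma\le2\gamma_0.$$

*No randomized polynomial-time algorithm finds a normal, or a global solution of (2), with probability at least $1/2$ on all of them.*

*Proof.* Under the distribution of Hypothesis 1, with probability $1-o(1)$ the vector $v$ is nonzero and has at most $s=2nm^{-1/2+\eta}$ nonzero entries. Theorem 1 gives $\rho=O(m^{-1/4+\eta/2}\log m)$, which is at most $(c/D)^{1/4-\eta}$ for large $m$. Global solutions of (2) are normals by [16, Theorem 2]. Running the supposed algorithm $m$ times and applying the dependency test would recover $v$ with probability $1-o(1)$. ∎

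For example, $c=\gamma_0=1$ gives hyperplanes with about 50% outliers, on which the uniformity condition holds with polynomial room to spare.

### 4.3. The Basin of the Convex Relaxations

We now determine which starting vectors are good enough for (3).

**Theorem 2** *If $\sin\phi_k>\rho$, then either $b_{k+1}$ is a normal or*

$$\sin(\phi_{k+1}-\phi_k)\ge\frac{c_d-\epsilon_{\mathcal X}}{\gamma c_D}\,(\sin\phi_k-\rho).$$

*In particular, if $\sin\phi_0\ge3\rho/2$, then (3) reaches a normal within $4M$ steps.*

*Proof.* Write $\phi=\phi_k$ and $\psi=\phi_{k+1}$, and suppose $\psi<\pi/2$. Let $v$ and $u$ be the unit vectors along $(I-P)b_{k+1}$ and $Pb_k$, respectively. The unit vector $z=v\sin\phi-u\cos\phi$ satisfies

$$z^\top b_k\le0,\qquad z^\top b_{k+1}\ge\sin(\phi-\psi).$$

By optimality in (3), the inlier and outlier terms have subgradients $\zeta_{\mathcal X}\in\mathcal V$ and $\zeta_{\mathcal O}$ at $b_{k+1}$ with $\zeta_{\mathcal X}+\zeta_{\mathcal O}=\lambda b_k$. By homogeneity, $\lambda=\|\tilde{\mathcal X}^\top n_{k+1}\|_1\ge0$ and $v^\top\zeta_{\mathcal X}=\|\mathcal X^\top v\|_1$. Lemma 1 now gives

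$$0\ge z^\top(\zeta_{\mathcal X}+\zeta_{\mathcal O})\ge N(c_d-\epsilon_{\mathcal X})\sin\phi+Mc_D\sin(\phi-\psi)-\Delta,$$

which is the stated inequality. When $\sin\phi_k\ge3\rho/2$, the angle grows by at least $\Delta/(2Mc_D)\ge1/(2M)$ per step until a normal is reached. ∎

Since $\sin\phi_0^*\ge2\sqrt{\rho(1-\rho)}\ge2\rho$ for $\rho<1/2$, any vector satisfying (4) leads to a normal in polynomial time. Under Hypothesis 1, the answer to Problem 2 is therefore negative, even though $\phi_0^*\to0$ on the instances of Theorem 1.

The next example shows, without any hypothesis, that the spectral start fails much earlier.

**Theorem 3** *Fix $d<D$ and a rational $\gamma>c/d$. Put $\theta=\gamma c_{D-d}/c_d$, and let $0<\eta<\frac12\arctan\theta$. There are datasets with $M/N=\gamma$, with $N$ arbitrarily large, and with*

$$\rho\le\theta\sqrt{1+(c_D/c_{D-d})^2}+\eta,$$

*that have the following two properties. The last left singular vector of $\tilde{\mathcal X}$ makes an angle less than $\eta$ with $\mathcal V$. Every start with $\phi_0\le\arctan\theta-\eta$ has $\phi_k<\eta$ for all $k\ge1$.*

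*Proof.* Draw the inliers uniformly from the unit sphere of $\mathcal V$, and the outliers uniformly from that of $\mathcal V^\perp$. Add to each outlier a uniform vector from the ball of radius $1/N$, and renormalize. General position holds almost surely. All limits below are in probability as $N\to\infty$.

By Lemma 3, $\epsilon_{\mathcal X}\to0$. The vector $\frac1M\sum_j\operatorname{sign}(b^\top o_j)o_j$ has nonnegative inner product with $b$. Its norm is at most $\max_{|z|=1}\|\mathcal O^\top z\|_1/M$, which tends to $c_{D-d}$. Hence $\epsilon_{\mathcal O}^2\le c_{D-d}^2+c_D^2+o(1)$, which gives the bound on $\rho$.

Next, $\tilde{\mathcal X}\tilde{\mathcal X}^\top/N$ tends to $(I-P)/d+\gamma P/c$, whose bottom eigenspace is $\mathcal V$. This gives the first property.

For the second, $\|\tilde{\mathcal X}^\top b\|_1/(Nc_d)=(1+o(1))F(b)$ uniformly, where $F(b)=|(I-P)b|+\theta|Pb|$. Suppose that $b_k$ has angle $\phi\le\arctan\theta-\eta$. The constraint $b^\top b_k=1$ implies $|(I-P)b|\cos\phi+|Pb|\sin\phi\geq1$, and so

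$$F(b)\ge\frac1{\cos\phi}+(\theta-\tan\phi)|Pb|.$$

The feasible point $(I-P)b_k/\cos^2\phi$ has $F=1/\cos\phi$. Thus $|Pn_{k+1}|=o(1)$ uniformly over such $b_k$, while $|n_{k+1}|\ge1$. Induction on $k$ completes the proof. ∎

Taking $\gamma$ slightly above $c/d$ and $\eta$ small gives $\rho<2\sqrt{c/d}$. For $c<d/16$ and large $N$, these data satisfy (1), yet the algorithm of [16] fails on its first component. The example also shows that the threshold $\sin\phi_0>\rho$ of Theorem 2 is asymptotically sharp as $\theta$ and $c/D$ tend to zero.

## 5. Dual Principal Component Pursuit with Restarts

It remains to reach the exponent $1/4$. Let $u_1,\dots,u_D$ be an orthonormal eigenbasis of $\tilde{\mathcal X}\tilde{\mathcal X}^\top$. Let $\mathcal A$ consist of the $u_i$, the data points, and their negatives.

**Algorithm 1** DPCP with restarts

```
1: for r = 1, 2, ... do
2:     for each nonzero sum a of r elements of A (repetitions allowed) do
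3:         run recursion (3) from a/|a| for 4L steps;
4:         if the data points orthogonal to some iterate are dependent then
5:             return the span of a minimal dependent subset of them;
```

The algorithm needs no knowledge of $d$, $\gamma$ or $\rho$. By the dependency test, any subspace it returns is $\mathcal V$.

**Theorem 4** *Assume the data model of Section 2.1, and let $K=\lceil\log_2(1+\gamma)\rceil+13$.*

*(a) If $\rho\le(c/D)^{1/4}/\sqrt{6000K}$, then Algorithm 1 returns $\mathcal V$ at $r=1$, after $O(L(L+D))$ linear programs.*

*(b) If $\rho<1/2$, then it returns $\mathcal V$ at some $r\le1+(24000K)^2\rho^4D$, and hence in time $(L+D)^{O(1+K^2\rho^4D)}$.*

The proof rests on a dichotomy. The inliers leave a deficit of variance along $\mathcal V^\perp$. If the outliers fill it, then by Lemma 2(b) one of them is a good start. If they do not, then by Lemma 2(a) the deficit is carried by few eigenvectors, and one of those is a good start.

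Put $S=\mathcal X\mathcal X^\top$ and $\sigma=\kappa/(14\sqrt D)$. We have $\kappa\ge Nc_d/11\ge N/(14\sqrt D)$ and $\Delta\le\rho\kappa$. Lemma 1(b) and Cauchy–Schwarz give $S\succeq(\kappa^2/N)(I-P)$. Therefore

$$S\succeq\sigma(I-P),\qquad \frac ND\le196\,\sigma,\qquad\Delta'\le18\rho\sqrt D\,\sigma,\qquad Nc_d\le154\sqrt D\,\sigma.\tag{9}$$

**Lemma 4** *Suppose $c\le4\rho^2D$. If $Q$ is an orthogonal projection of rank $q\geq1$ with $\operatorname{tr}(QS)\le q\sigma/8$, then*

$$\tau:=\max_{a\in\mathcal A}|Qa|\ \ge\ \frac{\sqrt{q/D}}{4000K\rho}.$$

*Proof.* Suppose not. By (9) and the choice of $K$, each of the two terms in Lemma 2(b) is at most $q\sigma/16$. Thus $\operatorname{tr}(Q(S+E))\le q\sigma/4$.

The $u_i$ are eigenvectors of $S+E$, with eigenvalues $\lambda_i$, say. Put $e_i=u_i^\top Eu_i$. By (9), $\lambda_i\ge\sigma(1-|Pu_i|^2)+e_i$. Since $(e_i+\sigma)^2\geq0$, this gives

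$$\frac\sigma2-\lambda_i\le\sigma|Pu_i|^2+\frac{e_i^2}{2\sigma}.$$

Multiply by $|Qu_i|^2\le\tau^2$ and sum over $i$. Using Lemma 2(a), we obtain

$$\frac{q\sigma}4\le\sum_i|Qu_i|^2\Big(\frac\sigma2-\lambda_i\Big)\le\tau^2\Big(\sigma c+\frac{\Delta'^2}{2\sigma}\Big)\le166\,\tau^2\rho^2D\sigma.$$

Hence $\tau\ge\sqrt{q/D}/(26\rho)$, a contradiction. ∎

*Proof of Theorem 4.* By Theorem 2, it suffices to find a start with $\sin\phi_0\ge3\rho/2$. Since $\sum_i|Pu_i|^2=c$, some $u_i$ is such a start if $c>4\rho^2D$. Assume therefore that $c\le4\rho^2D$.

(a) We have $\operatorname{tr}(PS)=0$. Lemma 4 with $Q=P$ gives $a\in\mathcal A$ with

$$|Pa|\ge\frac{\sqrt{c/D}}{4000K\rho}\ge\frac{3\rho}2.$$

(b) Let $r=1+\lfloor(24000K)^2\rho^4D\rfloor$, and fix a unit normal $b$. Suppose that no sum of $r$ elements of $\mathcal A$ is a good start. Then $b^\top\bar a\le\frac32\rho|\bar a|$ for every average $\bar a$ of $r$ such elements.

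We use Maurey's sampling argument [11]. For $y\in\operatorname{Conv}(\mathcal A)$, let $\bar a$ be the average of $r$ independent random elements of $\mathcal A$, each with mean $y$. Then $\mathbb E|\bar a|\le|y|+r^{-1/2}$, and so

$$\min_{|w|\le3\rho/2}(b-w)^\top y=b^\top y-\tfrac32\rho|y|\le\frac{3\rho}{2\sqrt r}.$$

By the minimax theorem and the symmetry of $\mathcal A$, a single $w$ with $|w|\le3\rho/2$ satisfies $|(b-w)^\top a|\le3\rho/(2\sqrt r)$ for all $a\in\mathcal A$.

Let $Q$ project onto the line through $b-w$. Since $|b-w|\ge1/4$, we have $|Qa|\le6\rho/\sqrt r$ on $\mathcal A$. The inliers belong to $\mathcal A$, and $\mathcal X^\top b=0$. So Lemma 1(b) and (9) give

$$\operatorname{tr}(QS)=\sum_j|Qx_j|^2\le\frac{6\rho}{\sqrt r}\cdot4\|\mathcal X^\top w\|_1\le\frac{72\rho^2Nc_d}{\sqrt r}\le11088\,\rho^2\sqrt{D/r}\;\sigma\le\frac\sigma8.$$

Lemma 4 with $q=1$ now gives $\sqrt r\le24000K\rho^2\sqrt D$, contrary to the choice of $r$. ∎

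## 6. Conclusions

For noise-free data in general position, a margin below $1/2$ essentially suffices for the global solutions of DPCP to be normals, while the spectral start can fail at a margin of order $(c/D)^{1/2}$. Restarting from data points and singular vectors recovers the subspace in polynomial time up to order $(c/D)^{1/4}/\sqrt{\log(2+\gamma)}$. Under Hypothesis 1, and for the codimensions in Corollary 1, no polynomial-time method improves this exponent. It remains open whether the logarithm is needed, and whether the lower bound follows from a worst-case assumption.
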